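\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\DL}{\Delta_L}
\newcommand{\DS}{\Delta_S}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\tg}{\widetilde{\gamma}}
\newcommand{\eps}{\epsilon}
\newcommand{\sle}{\preccurlyeq}
\newcommand{\sge}{\succcurlyeq}
\DeclareMathOperator{\Supp}{Supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
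\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Low-Rank-Plus-Sparse Matrix Learning under Arbitrary Noise: The Exact Trade-off between Total and Row-Column Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chai and Fan proved an error bound, valid for every realization of the noise, for estimating the sum of a $\mu$-incoherent $p\times p$ matrix of rank $r$ and a matrix with $s\lesssim p/(\mu r^3)$ nonzero entries. We determine when such a bound is possible if the sparse part has at most $s$ nonzero entries in total and at most $d\le s$ in each row and column. With $m=p/(\mu r)$, the bound holds whenever
\[
4d<m\qquad\text{or}\qquad s<2d(m-2d).
\]
For integer $m$ and all other $(s,d)$, the decomposition is not identifiable even without noise. The constant in the bound is free of the dimension, rank and condition number, and it grows polynomially in the inverse distance to the boundary of this region. At any fixed distance from the boundary, a bound of the same form is attained in polynomial time, for general observation maps satisfying restricted strong convexity. The main tool is a sharp separation lemma for sparsity patterns whose rows and columns are too heavy for any argument based on $d$ alone. We apply the results to Markov chains.
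\end{abstract}

\section{Introduction}
Many statistical problems ask for a low-rank matrix and a sparse matrix from noisy measurements of their sum. Robust PCA \citep{candes2011,chandra2011}, multitask regression \citep{agarwal2012} and the estimation of Markov transition kernels \citep{chai2024} are examples. In the last of these the entries of the noise are dependent, so one wants guarantees that assume nothing about its distribution.

\citet{chai2024} gave such a guarantee. Suppose that $Y=\fX(L^\star+S^\star)+W$, where $L^\star\in\RR^{p\times p}$ is $\mu$-incoherent of rank $r$, $S^\star$ has $s$ nonzero entries, and $\fX$ satisfies restricted strong convexity. Their main theorem bounds the squared error of an incoherence-constrained least-squares estimator by a multiple of
\[
r\|\fX^*(W)\|^2+s\|\fX^*(W)\|_{\max}^2 .
\]
It requires $s\lesssim p/(\mu r^3)$, and it concerns the global minimizer of a nonconvex program. They ask whether the sparsity requirement can be weakened, and they suggest looking at row-wise and column-wise sparsity.

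The deterministic literature on robust PCA limits the number $d$ of corruptions in each row and column, and allows $d$ to be a small multiple of $m=p/(\mu r)$ \citep{hsu2011,netrapalli2014}. The two budgets guard against different failures. A small total budget prevents one row from being overwritten, while a small row and column budget prevents many rows and columns from being altered together. Neither describes a sparse part that is large and has some heavy rows, such as the irregular traffic in a network with hubs. This leads to the following question:
\emph{For which pairs $(s,d)$ can both components be estimated under arbitrary noise, and can this be done efficiently?}

We show that the answer is the region $\{4d<m\}\cup\{s<2d(m-2d)\}$. The range $4d<m$ needs only a short Cauchy--Schwarz argument of a familiar kind. The substance of the paper is the range $m/4\le d<m/2$, where neither budget suffices alone. For instance, take $d=m/3$. The row and column budget by itself does not identify the decomposition, and the total budget by itself does so only for $s<m/2$. Together they identify it exactly when $s<2m^2/9$.

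The proof has two parts. The first is a separation lemma. The difference of two incoherent matrices has the form $UA^\top+BV^\top$ with $U$ and $V$ incoherent, and we must bound such a matrix by its entries outside a sparse pattern. We delete heavy rows and columns until the remaining submatrix is easy to control, and then restore them one at a time. A sign invariant along the deletion sequence shows that the restoration cannot stall too early, which gives the sharp boundary. A potential function pays for the loss at each restoration, which gives polynomial stability.

The second part makes the lemma algorithmic. The deletion sequence is long and depends on the unknown support, so it does not directly give a low-degree sum-of-squares proof. We show that the separation inequality can be recovered by averaging over random submatrices, each meeting the support in a bounded number of entries. On such a submatrix a certificate of bounded degree exists.

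Our contributions are therefore three. First, we extend the theorem of \citet{chai2024} to the region above and prove that the region cannot be enlarged (Theorems~\ref{thm:main} and~\ref{thm:lower}). In their own model, which has a total budget only, this replaces $s\lesssim p/(\mu r^3)$ by the exact condition $s<p/(2\mu r)$ when $m$ is an integer. Second, we prove the sharp separation lemma behind this result (Lemma~\ref{lem:key}). Third, we give a polynomial-time estimator at any fixed distance from the boundary (Theorem~\ref{thm:alg}).

\subsection{Notation}
The spectral, Frobenius, nuclear, entrywise $\ell_1$ and entrywise $\ell_\infty$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$. The largest Euclidean norm of a row is $\|\cdot\|_{2,\infty}$, and $\fX^*$ is the adjoint of $\fX$. A \emph{line} is a row or a column, and a \emph{pattern} is a set of matrix positions. For a pattern $\Omega$, the matrix $H_\Omega$ agrees with $H$ on $\Omega$ and vanishes elsewhere, and $\RR^\Omega$ is the space of matrices supported on $\Omega$. For $U,V$ with orthonormal columns, $\cT(U,V)$ is the space of all matrices $UA^\top+BV^\top$. With $P=UU^\top$ and $Q=VV^\top$, the orthogonal projection onto it is
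\begin{equation}\label{eq:Pi}
\Pi(H)=PH+(I-P)HQ=H-(I-P)H(I-Q).
\end{equation}
The \emph{cosine} of two subspaces is the largest inner product of a unit vector in one with a unit vector in the other.

\subsection{Outline}
Section~\ref{sec:main} gives the model, the results and the algorithm. Section~\ref{sec:markov} treats Markov chains, and Section~\ref{sec:conclusion} concludes. Related work and all proofs are in the supplementary material.

\section{Low-rank-plus-sparse matrix estimation}\label{sec:main}
We observe
\[
Y=\fX(\Theta^\star)+W,\qquad \Theta^\star=L^\star+S^\star\in\RR^{p\times p},
\]
where $\fX$ is a known linear map into a Euclidean space and $W$ is arbitrary. The number $\mu\ge1$ and the integers $r\ge1$ and $1\le d\le s$ are known upper bounds. Throughout,
\[
m=\frac{p}{\mu r}.
\]

\begin{definition}\label{def:class}
The class $\cC(s,d)$ consists of the pairs $(L,S)$ of $p\times p$ matrices such that:
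\begin{enumerate}
\item $L=UAV^\top$, where $A\in\RR^{r\times r}$ and $U,V\in\RR^{p\times r}$ have orthonormal columns and satisfy $\|U\|_{2,\infty}^2,\|V\|_{2,\infty}^2\le1/m$;
\item $S$ has at most $s$ nonzero entries, and at most $d$ in each line.
\end{enumerate}
\end{definition}

The model of \citet{chai2024} is the case $d=s$.

\begin{assumption}\label{asp:budget}
We have $(L^\star,S^\star)\in\cC(s,d)$, and
\begin{equation}\label{eq:region}
4d<m\qquad\text{or}\qquad s<2d(m-2d).
\end{equation}
\end{assumption}

To measure the distance to the boundary of this region, put
\begin{equation}\label{eq:margins}
\vartheta=\frac{\min\{4d,\,2s+1\}}{m},\qquad
\alpha=\max\Big\{\frac dm,\frac14\Big\},\qquad
\eps=2\alpha(1-2\alpha)-\frac{s}{m^2},
\end{equation}
and
\[
\gamma=\max\big\{1-\sqrt\vartheta,\ \max(\eps,0)^{12}\big\}.
\]
Under \eqref{eq:region} we have $\vartheta<1$ or $\eps>0$, so $\gamma>0$.

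For the observation map we use the restricted strong convexity (RSC) condition of \citet{agarwal2012}. Fix $\lambda>0$ and let $\Phi(\Delta)=\inf_{L+S=\Delta}(\|L\|_*+\lambda\|S\|_1)$.

\begin{assumption}[RSC]\label{asp:rsc}
There are $\kappa>0$ and $\tau\ge0$ with $\gamma\kappa\ge12\tau(r+\lambda^2s)$ such that
\[
\tfrac12\|\fX(\Delta)\|_F^2\ge\tfrac\kappa2\|\Delta\|_F^2-\tau\Phi^2(\Delta)\qquad\text{for all }\Delta\in\RR^{p\times p}.
\]
\end{assumption}

\begin{remark}
Matrix denoising has $\kappa=1$ and $\tau=0$. Multitask regression with a design $X$ of full column rank has $\kappa=\sigma_{\min}^2(X)$ and $\tau=0$.
\end{remark}

Our first estimator is that of \citet{chai2024} with the line budget added:
\begin{equation}\label{eq:lse}
\min_{(L,S)\in\cC(s,d)}\ \|Y-\fX(L+S)\|_F^2 .
\end{equation}

\subsection{Results on low-rank-plus-sparse matrix estimation}
For a matrix $G$, let $\sigma_k(G)$ be its $k$th largest singular value and $G_{(k)}$ its $k$th largest entry in absolute value. We measure the noise by
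\[
\cN^2(G)=\sum_{k\le r}\sigma_k^2(G)+\sum_{k\le s}G_{(k)}^2\ \le\ r\|G\|^2+s\|G\|_{\max}^2 .
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asp:budget} and~\ref{asp:rsc}, for every $W$, every solution $(\hL,\hS)$ of \eqref{eq:lse} satisfies
\begin{equation}\label{eq:main}
\|\hL-L^\star\|_F^2+\|\hS-S^\star\|_F^2\le\frac{18}{\gamma^2\kappa^2}\,\cN^2\big(\fX^*(W)\big).
\end{equation}
\end{theorem}

\begin{remark}
The main theorem of \citet{chai2024} is a special case. If $d=s\le m/48$, then $\gamma\ge3/4$ and the constant in \eqref{eq:main} is at most $32/\kappa^2$. The inequalities $\kappa\ge32\tau r$ and $\kappa\ge32\tau\lambda^2s$ used in their proof then imply the parameter condition in Assumption~\ref{asp:rsc}.
\end{remark}

The theorem rests on the following separation lemma.

\begin{definition}\label{def:thin}
Let $m,\eps>0$ be real. A pattern $\Omega$ is \emph{$(m,\eps)$-thin} if, for some $a\in[1/2,1]$, it has at most $am$ positions in each line and
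\[
|\Omega|\le\big(2a(1-a)-\eps\big)m^2 .
\]
\end{definition}

\begin{lemma}\label{lem:key}
Let $m,\eps>0$. Let $U,V$ be matrices of any sizes with orthonormal columns and $\|U\|_{2,\infty}^2,\|V\|_{2,\infty}^2\le1/m$. If $\Omega$ is $(m,\eps)$-thin, then
\[
\|\Delta_{\Omega^c}\|_F^2\ge\frac{\eps^{12}}{1200}\,\|\Delta\|_F^2\qquad\text{for all }\Delta\in\cT(U,V).
\]
\end{lemma}

The lemma applies to the difference of two incoherent matrices: take $U$ from the first and $V$ from the second. The next theorem shows that \eqref{eq:region} is necessary, and that the constant in \eqref{eq:main} must grow polynomially near the curved part of the boundary.

\begin{theorem}\label{thm:lower}
Let $m$ be an integer.
\begin{enumerate}
\item If \eqref{eq:region} fails, there are $(L,S),(L',S')\in\cC(s,d)$ with $L+S=L'+S'$ and $L\ne L'$. Both $L$ and $L'$ have rank $r$ and condition number one. Hence, for every $\fX$, no estimator recovers the components, even when $W=0$.
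\item Let $\fX$ be the identity, $m/4\le d<m/2$ and $s<s_*:=2d(m-2d)$. If an estimator has squared error at most $C\cN^2(W)$ for all $(L^\star,S^\star)\in\cC(s,d)$ and all $W$, then
\[
C\ge\frac{s_*}{2(s_*-s)}=\frac{\alpha(1-2\alpha)}{\eps}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $d=s$ and integer $m$, condition \eqref{eq:region} is equivalent to $2s<m$. If $m$ is not an integer and $r\lceil m\rceil\le p$, part 1 holds with $\lceil m\rceil$ in place of $m$ in \eqref{eq:region}, since increasing $m$ shrinks the class.
\end{remark}

\subsection{A Proximal Semidefinite Algorithm}\label{sec:alg}
We now replace \eqref{eq:lse} by a sequence of convex programs. Given a system of polynomial constraints, a \emph{pseudo-expectation of degree $\ell$} is a linear functional $\pE$ on polynomials of degree at most $\ell$ such that
\[
\pE1=1,\qquad \pE f^2\ge0,\qquad \pE[f^2g]\ge0,\qquad \pE[fh]=0 .
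\]
Here $g\ge0$ is any inequality of the system, $h=0$ is any equation of the system, and $f$ is any polynomial that keeps the degree at most $\ell$. For fixed even $\ell$, these conditions form a semidefinite program of polynomial size \citep{lasserre2001}.

The basic system has variables $L,S,z\in\RR^{p\times p}$ and $U\in\RR^{p\times r}$. Let $R\ge1$ be a known number with $\|L^\star\|_F^2+\|S^\star\|_F^2\le R^2$. It will enter only the running time, through $\log R$. The constraints are
\begin{equation}\label{eq:basic}
\begin{gathered}
U^\top U=I_r,\quad \|U^\top e_i\|^2\le\frac1m,\quad L=UU^\top L,\quad \|L\|_F^2+\|S\|_F^2\le R^2,\\
z_{ij}^2=z_{ij},\quad S_{ij}=z_{ij}S_{ij},\quad \sum_jz_{ij}\le d,\quad\sum_iz_{ij}\le d,\quad\sum_{i,j}z_{ij}\le s .
\end{gathered}
\end{equation}

To reach the curved boundary, we add variables that describe $S$ on random submatrices. Suppose that $\eps\ge\eps_0>0$, and set
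\begin{equation}\label{eq:params}
\eta=\eps_0/6,\qquad g_0=\eps_0^{12}/1200,\qquad K_0=256/g_0^2 .
\end{equation}
If $m<K_0$, let $q=1$. Otherwise let $q$ be the power of $1/2$ with $qm\in[K_0,2K_0)$. Put $K=qm$. Let $\xi,\zeta\in\{0,1\}^p$ be independent vectors, each with $5$-wise independent Bernoulli$(q)$ coordinates. They define the random block $\sB=\{(i,j):\xi_i=\zeta_j=1\}$.

We use the standard construction of such vectors. Evaluate a random polynomial of degree at most four at $p$ points of a field of size $2^k\in[p,2p)$, and test whether each value lies in a fixed subset of density $q$. Then $\sB$ has at most $(2p)^{10}$ outcomes, so averages over $\sB$ can be computed exactly.

Call $\Gamma\subseteq\sB$ \emph{admissible} if it has at most $(\alpha+\eta)K$ positions in each line and at most $(s/m^2+\eta)K^2$ in total. The size of such a set is bounded in terms of $\eps_0$. For each outcome $\sB$ and each admissible $\Gamma\subseteq\sB$, introduce a variable $w_{\sB,\Gamma}$, meant to indicate that $\Supp(S)\cap\sB=\Gamma$. With $w_\sB=\sum_\Gamma w_{\sB,\Gamma}$, the added constraints are
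\begin{equation}\label{eq:local}
\begin{gathered}
w_{\sB,\Gamma}^2=w_{\sB,\Gamma},\qquad w_{\sB,\Gamma}S_{ij}=0\ \text{ for }(i,j)\in\sB\setminus\Gamma,\qquad w_\sB\le1,\\
\EE_\sB\big[w_\sB\mid(i,j)\in\sB\big]\ge3/4\quad\text{for all }i,j .
\end{gathered}
\end{equation}

\medskip
\noindent\textbf{Algorithm 1.} Given a tolerance $\iota$ and an iteration count $T$, start from $\Theta_0=0$.
\begin{enumerate}
\item For $t=1,\dots,T$, find a pseudo-expectation $\pE_t$ that minimizes
\[
\big\|Y-\fX\big(\pE[L+S]\big)\big\|_F^2+\frac\kappa2\,\pE\|L+S-\Theta_{t-1}\|_F^2
\]
to within $\kappa\iota$, and set $\Theta_t=\pE_t[L+S]$.
\item Output $\hL=\pE_TL$ and $\hS=\pE_TS$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
For each $\eps_0>0$ there is an even integer $\ell(\eps_0)$ for which the following holds. Let $(L^\star,S^\star)\in\cC(s,d)$, and consider either of two cases.
\begin{enumerate}
\item[(a)] If $\vartheta<1$, use \eqref{eq:basic} at degree $8$, and let $\tg=1-\sqrt\vartheta$.
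\item[(b)] If $\eps\ge\eps_0$, use \eqref{eq:basic} and \eqref{eq:local} at degree $\ell(\eps_0)$, and let $\tg=10^{-9}\eps_0^{24}$.
\end{enumerate}
Suppose that Assumption~\ref{asp:rsc} holds with $\tg$ in place of $\gamma$. Given $\delta\in(0,1)$, take $\iota=\tg\delta/168$ and $T=\lceil7\log(28R^2/(\tg\delta))\rceil$. Then, for every $W$, the output of Algorithm 1 satisfies
\[
\|\hL-L^\star\|_F^2+\|\hS-S^\star\|_F^2\le\frac{2016}{\tg^2\kappa^2}\,\cN^2\big(\fX^*(W)\big)+\delta .
\]
The running time is polynomial in the input size and $\log(R/(\tg\delta))$. The exponent is absolute in case (a) and depends only on $\eps_0$ in case (b).
\end{theorem}

\begin{remark}
The guarantee needs no signal strength condition, no warm start and no restricted smoothness of $\fX$. Truncating $\hL$ to rank $r$ and $\hS$ to its $s$ largest entries increases the squared error by a factor of at most four. The programs in case (b) are far too large for practical use. Their purpose is to show that there is no computational barrier in the interior of the region.
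\end{remark}

\section{Markov Transition Matrix Estimation}\label{sec:markov}
Let $X_0,\dots,X_n$ be a stationary ergodic Markov chain on $p$ states, with transition matrix $P^\star$, stationary law $\pi$ and $(1/4)$-mixing time $\tau_*$. Following \citet{zhang2019} and \citet{chai2024}, we estimate the frequency matrix $F^\star=\operatorname{diag}(\pi)P^\star$, whose normalized rows give $P^\star$. We take $\fX$ to be the identity and $Y=n^{-1}\sum_{k=1}^ne_{X_{k-1}}e_{X_k}^\top$.

\begin{corollary}\label{cor:markov}
Let $F^\star=L^\star+S^\star$ satisfy Assumption~\ref{asp:budget}. For each $c_0>0$ there is $C$ such that, if $n\ge2$ and $n\ge C\tau_*p\log^2n$, then with probability at least $1-2n^{-c_0}$ the estimator \eqref{eq:lse} satisfies
\[
\|\hL-L^\star\|_F^2+\|\hS-S^\star\|_F^2\le\frac{C\tau_*\log^2n}{\gamma^2n}\Big(r\pi_{\max}+s\|F^\star\|_{\max}+\frac{s\tau_*}{n}\Big).
\]
The same holds for Algorithm 1, with $\tg$ in place of $\gamma$ and an additional term $\delta$.
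\end{corollary}

\begin{remark}
Suppose that $\|F^\star\|_{\max}\lesssim p^{-2}$, $\tau_*\lesssim1$, $n\gtrsim p^2$ and $\gamma\gtrsim1$. The bound is then of order $(rp+s)\log^2n/(np^2)$. Within the region \eqref{eq:region}, the squared-error rate $r/(np)$ of the exactly low-rank model is thus retained, up to logarithms, for $s$ as large as $rp$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have found the exact set of total and row-column sparsity budgets for which an incoherent low-rank matrix and a sparse matrix can be separated. In the interior of this set, identifiability, dimension-free stability under arbitrary noise and polynomial-time recovery all hold. Two quantitative questions remain. For fixed $\alpha$, we place the best error constant between orders $\eps^{-1}$ and $\eps^{-24}$, and we have not determined the exponent. We also do not know whether the exponent of the running time can be made independent of the margin near the curved boundary.

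\newpage
\appendix
\begin{center}{\LARGE Supplementary Material}\end{center}

Appendix~\ref{app:related} discusses related work. Appendices~\ref{app:main} and~\ref{app:markov} prove the results of Sections~\ref{sec:main} and~\ref{sec:markov}. They use the separation lemma, proved in Appendix~\ref{app:key}, and its sum-of-squares version, proved in Appendix~\ref{app:sos}.

\section{Related work}\label{app:related}
\begin{itemize}
\item Noisy matrix decomposition: \citet{agarwal2012} introduced the RSC framework used here. Their convex estimator needs no incoherence, but its bound has a term that does not vanish with the noise. \citet{chai2024} removed that term. The constrained estimator, and the passage from a separation inequality to an error bound in Appendix~\ref{app:thm-main}, are theirs. The recent extension to transfer learning by \citet{chen2026} keeps a total budget proportional to $p/r^3$ and has no guarantee for its solver.

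\item Deterministic robust PCA: \citet{chandra2011} formulated identifiability as transversality of a tangent space and a support. \citet{hsu2011} proved transversality for a fixed pair under a condition that holds when each line of the support has fewer than $m/3$ positions. They also obtained convex recovery when $d$ is a small multiple of $m$. See \citet{chen2013} for errors and erasures, and \citet{netrapalli2014} for a nonconvex method. Lemma~\ref{lem:light} is an estimate of this type. We know of no earlier result that gives the trade-off between $s$ and $d$.

\item Dual tensor codes: $\cT(U,V)$ is a real analogue of a dual tensor code. Deleting heavy lines and studying the punctured code is a known method for such codes \citep{leverrier2022,dinur2022}, and the first step of our proof of Lemma~\ref{lem:key} uses this idea. The exact boundary and the Euclidean stability come from the later steps.

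\item Sum-of-squares estimation: Turning identifiability proofs into algorithms is an established method, surveyed by \citet{rss2018}. Boolean variables for corruptions appear in \citet{hopkins2018} and \citet{kothari2018}, and subsampling of relaxations is studied by \citet{barak2011}. The outer loop of Algorithm 1 is modelled on the proximal point method \citep{rockafellar1976}.
\end{itemize}

Table~\ref{tab:compare} compares the deterministic guarantees that give exact recovery at $W=0$.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{lccc}
\hline
&Observation map&Sparsity&Polynomial time\\\hline
\citet{hsu2011}&Identity&$d\le cm$&Yes\\
\citet{netrapalli2014}&Identity&$d\le cm$&Yes\\
\citet{chai2024}&RSC&$s\le cm/r^2$&Not shown\\
This work&RSC&$4d<m$ or $s<2d(m-2d)$&At any fixed margin\\\hline
\end{tabular}
\caption{Here $m=p/(\mu r)$ and $c$ denotes a small absolute constant.}\label{tab:compare}
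\end{table}

\section{Main Proofs in Section \ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm-main}
\begin{proof}
Write $\DL=\hL-L^\star$, $\DS=\hS-S^\star$, $\Delta=\DL+\DS$, $\cE=\|\DL\|_F^2+\|\DS\|_F^2$ and $G=\fX^*(W)$. Let $U$ be the left factor of $\hL$ and $V$ the right factor of $L^\star$ in Definition~\ref{def:class}. Then $\DL\in\cT(U,V)$. The pattern $\Omega=\Supp(\hS)\cup\Supp(S^\star)$ has at most $2s$ positions, and at most $2d$ in each line. Let $c$ be the cosine of $\cT(U,V)$ and $\RR^\Omega$, with $c=0$ if $\Omega$ is empty.

The counts of $\Omega$ in one row and one column add up to at most $\min\{4d,2s+1\}$. So Lemma~\ref{lem:light} gives $c^2\le\vartheta$. If $\eps>0$, then $\Omega$ is $(m,2\eps)$-thin with $a=2\alpha$. Lemma~\ref{lem:key} then gives $1-c^2\ge(2\eps)^{12}/1200\ge2\eps^{12}$, so that $1-c\ge\eps^{12}$. Hence $1-c\ge\gamma$, and
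\[
\|\Delta\|_F^2\ge\cE-2c\|\DL\|_F\|\DS\|_F\ge\gamma\cE .
\]
Since $\DL$ has rank at most $2r$, we have
\[
\Phi^2(\Delta)\le\big(\sqrt{2r}\|\DL\|_F+\lambda\sqrt{2s}\|\DS\|_F\big)^2\le2(r+\lambda^2s)\cE .
\]
Assumption~\ref{asp:rsc} therefore yields
\[
\|\fX(\Delta)\|_F^2\ge\big(\gamma\kappa-4\tau(r+\lambda^2s)\big)\cE\ge\tfrac23\gamma\kappa\cE .
\]
The true pair is feasible, so $\|\fX(\Delta)\|_F^2\le2\langle G,\Delta\rangle$. By von Neumann's trace inequality and Cauchy--Schwarz,
\[
\langle G,\Delta\rangle\le\Big(2\sum_{k\le r}\sigma_k^2(G)\Big)^{1/2}\|\DL\|_F+\Big(2\sum_{k\le s}G_{(k)}^2\Big)^{1/2}\|\DS\|_F\le\sqrt{2\cE}\,\cN(G).
\]
Thus $\frac23\gamma\kappa\cE\le2\sqrt{2\cE}\,\cN(G)$, which is \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Since $rm\le p$, we can take $L$ block diagonal, with $r$ all-ones blocks of size $m\times m$ and zeros elsewhere. Let $I,J\subseteq[m]$ index rows and columns of the first block. Obtain $L'$ from $L$ by changing the signs of the rows in $I$ and then of the columns in $J$. Both matrices satisfy the first condition of Definition~\ref{def:class}, and each has $r$ nonzero singular values, all equal to $m$. The difference $\Delta=L-L'$ equals $2$ on
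\[
\Omega=\big(I\times([m]\setminus J)\big)\cup\big(([m]\setminus I)\times J\big)
\]
and vanishes elsewhere. For any partition $\Omega=\Omega_1\cup\Omega_2$, the matrices $S=-\Delta_{\Omega_1}$ and $S'=\Delta_{\Omega_2}$ satisfy $L+S=L'+S'$.

If $2d\ge m$, take $|I|=1$ and $J=\emptyset$. Split the $m$ positions of $\Omega$ into two sets of size at most $\lceil m/2\rceil\le d\le s$.

If $m/4\le d<m/2$, take $|I|=|J|=m-2d\le2d$. Then $\Omega$ consists of two rectangles with no common line, each with sides $m-2d$ and $2d$. Color each rectangle as a checkerboard, and let $\Omega_1,\Omega_2$ be the color classes. Each class has at most $d$ positions in each line and exactly $s_*=2d(m-2d)$ in total. If \eqref{eq:region} fails, then $s\ge s_*$. This proves part 1.

For part 2, keep only $s$ positions of each color class when defining $S$ and $S'$. Then $Y:=L+S=L'+S'+W$, where $\|W\|_F^2=8(s_*-s)$. The first representation has no noise, so the estimator must return $\hL=L$. Applying its guarantee to the second representation gives
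\[
8s_*=\|L-L'\|_F^2\le C\cN^2(W)\le2C\|W\|_F^2=16C(s_*-s).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}
Here $\DL=L-L^\star$, $\DS=S-S^\star$ and $\Delta=\DL+\DS$ are matrices of polynomials. The following lemma is proved in Appendix~\ref{app:sos}.

\begin{lemma}\label{lem:pseudo}
In both cases of Theorem~\ref{thm:alg}, the pair $(L^\star,S^\star)$ extends to a solution of the polynomial system. Moreover, for every pseudo-expectation of the stated degree, the quantity $\cE=\pE(\|\DL\|_F^2+\|\DS\|_F^2)$ satisfies:
\begin{enumerate}
\item[(i)] $\pE\|\Delta\|_F^2\ge\tg\cE$;
\item[(ii)] $\langle G,\pE\Delta\rangle\le\sqrt{2\cE}\,\cN(G)$ for every matrix $G$;
\item[(iii)] $\Phi^2(\pE\Delta)\le2(r+\lambda^2s)\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $G=\fX^*(W)$, $D_t=\Theta_t-\Theta^\star$ and $b_t=\pE_t\|\Delta\|_F^2$, with $b_0=\|D_0\|_F^2$. Positivity on squares gives $b_t\ge\|D_t\|_F^2$. Evaluation at the true solution is a pseudo-expectation. Comparing $\pE_t$ with it, we get
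\[
\|\fX(D_t)\|_F^2+\frac\kappa2b_t\le\kappa\langle D_t,D_{t-1}\rangle+2\langle G,D_t\rangle+\kappa\iota .
\]
We apply RSC to the ordinary matrix $D_t$, so RSC itself needs no certificate. By (i) and (iii),
\[
\|\fX(D_t)\|_F^2\ge\kappa\|D_t\|_F^2-\frac{4\tau(r+\lambda^2s)}{\tg}\,b_t\ge\kappa\|D_t\|_F^2-\frac\kappa3b_t .
\]
By (i) and (ii), $2\langle G,D_t\rangle\le\kappa c\sqrt{b_t}$, where $c^2=8\cN^2(G)/(\tg\kappa^2)$. Therefore
\[
\|D_t\|_F^2+\frac{b_t}6\le\frac{\|D_t\|_F^2+\|D_{t-1}\|_F^2}2+\frac{b_t}{12}+3c^2+\iota .
\]
Put $a_t=6\|D_t\|_F^2+b_t\ge7\|D_t\|_F^2$. The last display gives $a_t\le\frac67a_{t-1}+36c^2+12\iota$. As $a_0\le14R^2$,
\[
b_T\le a_T\le252c^2+84\iota+14R^2e^{-T/7}\le252c^2+\tg\delta .
\]
The squared error of the output is at most $\pE_T(\|\DL\|_F^2+\|\DS\|_F^2)\le b_T/\tg$. This proves the bound.

Each step minimizes a convex quadratic under semidefinite constraints. The degree is bounded and the number of variables is polynomial in $p$, with bounds depending only on $\eps_0$ in case (b). The constraints bound the square of each variable, so all moments are at most $R^\ell$ in absolute value. The ellipsoid method thus solves a step, with objective error and constraint violations at most $\iota'$, in time polynomial in the input size and $\log(R/\iota')$.

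Such violations are harmless. Every certificate in Appendix~\ref{app:sos} is explicit or comes from a finite list depending only on $\eps_0$, so its coefficients are bounded by a polynomial in $p$ and $R$. After normalizing $\cN(G)=1$ in (ii), Lemma~\ref{lem:pseudo} therefore holds up to additive errors $\operatorname{poly}(p,R)\sqrt{\iota'}$. Polynomially many bits of precision make their effect smaller than any prescribed fraction of $\delta$.
\end{proof}

\section{Proofs in Section \ref{sec:markov}}\label{app:markov}
\begin{proof}[Proof of Corollary \ref{cor:markov}]
Let $W=Y-F^\star$. Lemma 7 of \citet{zhang2019} states that, for $n\ge C\tau_*p\log^2n$, we have $\|W\|^2\le C\pi_{\max}\tau_*\log^2n/n$ with probability at least $1-n^{-c_0}$.

For the entries we use the Bernstein inequality of \citet{paulin2015}, together with his lower bound on the pseudo spectral gap in terms of the mixing time. For a stationary chain $Z_k$ with mixing time $t_{\rm mix}$, and a function $f$ with values in $[0,1]$ and variance $\sigma^2$, they give
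\[
\PP\Big(\Big|\sum_{k=1}^n\big(f(Z_k)-\EE f\big)\Big|\ge t\Big)\le2\exp\Big(-\frac{ct^2}{t_{\rm mix}((n+t_{\rm mix})\sigma^2+t)}\Big)
\]
with an absolute $c>0$. The chain $Z_k=(X_{k-1},X_k)$ has mixing time at most $\tau_*+1$. The indicator of one of its states has variance at most $\|F^\star\|_{\max}$. Since $p,\tau_*\le n$, a union bound gives
\[
\|W\|_{\max}^2\le C\Big(\frac{\|F^\star\|_{\max}\tau_*\log n}{n}+\frac{\tau_*^2\log^2n}{n^2}\Big)
\]
with probability at least $1-n^{-c_0}$. Now apply Theorems~\ref{thm:main} and~\ref{thm:alg} with $\kappa=1$ and $\tau=0$.
\end{proof}

\section{Key Separation Lemma}\label{app:key}
In this section $m$ and $\eps$ are arbitrary positive numbers, as in Lemma~\ref{lem:key}.

\subsection{Proof sketch}
We use two elementary lemmas. The first handles patterns whose lines are all light. The second says that deleting a line lowers the corresponding value of $m$ by one, and it bounds the loss from restoring a line. The main work is to find an order of restoration that reaches every line and has small total loss.

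\begin{lemma}\label{lem:light}
Let $U,V$ have orthonormal columns, with $\|U\|_{2,\infty}^2\le1/u$ and $\|V\|_{2,\infty}^2\le1/v$. Let $\Omega$ have $a_i$ positions in row $i$ and $b_j$ in column $j$. Then every $H\in\RR^\Omega$ satisfies
\[
\|\Pi(H)\|_F^2\le\|U^\top H\|_F^2+\|HV\|_F^2\le\sum_{i,j}\Big(\frac{b_j}u+\frac{a_i}v\Big)H_{ij}^2 .
\]
\end{lemma}

\begin{remark}
For a single position this is the standard bound on $\|\Pi(e_ie_j^\top)\|_F$ from matrix completion \citep{candes2009}. It gives $\|\Delta\|_{\max}^2\le(2\mu r/p)\|\Delta\|_F^2$ for a difference of two incoherent matrices. So the factor $r^3$ in the separation lemma of \citet{chai2024} can be replaced by $r$.
\end{remark}

Now fix $U,V,\Omega$ and $\Delta\in\cT(U,V)$ as in Lemma~\ref{lem:key}. Let $I$ and $J$ be sets of deleted rows and columns, each of size less than $m$. Put
\[
u=m-|I|,\quad v=m-|J|,\quad\omega(I,J)=|\Omega\cap(I^c\times J^c)|,\quad X=\|\Delta_{I^c\times J^c}\|_F .
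\]
The \emph{slack} of a row $i\in I$ is $1-|\Omega\cap(\{i\}\times J^c)|/v$. The slack of a column $j\in J$ is $1-|\Omega\cap(I^c\times\{j\})|/u$.

\begin{lemma}\label{lem:restore}
\begin{enumerate}
\item The submatrix of $\Delta$ on $I^c\times J^c$ lies in a space $\cT(U',V')$ with $\|U'\|_{2,\infty}^2\le1/u$ and $\|V'\|_{2,\infty}^2\le1/v$.
\item Let $i\in I$ have slack $\theta>0$, and put $E_i=\|\Delta_{(\{i\}\times J^c)\setminus\Omega}\|_F$. Then
\[
\|\Delta_{\{i\}\times J^c}\|_F^2\le\frac2\theta\Big(\frac{X^2}u+E_i^2\Big).
\]
The symmetric statement holds for columns.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:light}}
\begin{proof}
The terms $PH$ and $(I-P)HQ$ in \eqref{eq:Pi} are orthogonal, which gives the first inequality. For column $j$, Cauchy--Schwarz gives
\[
\|U^\top He_j\|^2=\Big\|\sum_{i:(i,j)\in\Omega}H_{ij}U^\top e_i\Big\|^2\le\frac{b_j}u\sum_iH_{ij}^2 .
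\]
Sum over $j$, and treat the rows of $HV$ in the same way.
\end{proof}

\subsection{Proof of Lemma \ref{lem:restore}}
\begin{proof}
Let $U_0$ consist of the rows of $U$ outside $I$. The matrix $M=U_0^\top U_0$ has smallest eigenvalue at least $1-|I|/m=u/m$. So $U'=U_0M^{-1/2}$ has orthonormal columns and squared row norms at most $1/u$. Define $V'$ likewise. Restricting $\Delta=UA^\top+BV^\top$ to $I^c\times J^c$ proves part 1.

For part 2, let $h\in\RR^{J^c}$ be row $i$ of $\Delta$ restricted to $J^c$. Let $\mathcal A$ be the column space of $V'$, and let $\mathcal B$ be the space of vectors supported on $\{j\in J^c:(i,j)\in\Omega\}$. Then $\operatorname{dist}(h,\mathcal B)=E_i$.

The vector $c=U_0M^{-1}U^\top e_i$ satisfies $c^\top U_0=e_i^\top U$ and $\|c\|^2=e_i^\top UM^{-1}U^\top e_i\le1/u$. Subtract from $h$ the combination of the rows of the submatrix with coefficients $c$. This cancels the term $UA^\top$ and leaves a vector in $\mathcal A$. Hence $\operatorname{dist}(h,\mathcal A)^2\le X^2/u$.

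Each $y\in\mathcal A$ has $y_j^2\le\|y\|^2/v$ for all $j$. So the cosine of $\mathcal A$ and $\mathcal B$ is at most $\sqrt{1-\theta}$. The sum of the orthogonal projections onto two subspaces has norm at most one plus their cosine. Here that is at most $2-\theta/2$. Therefore
\[
\operatorname{dist}(h,\mathcal A)^2+\operatorname{dist}(h,\mathcal B)^2\ge\frac\theta2\|h\|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}
\begin{proof}
Let $a$ be as in Definition~\ref{def:thin}. Since $|\Omega|\ge0$, we have $\eps\le1/2$ and $1-a\ge\eps/2$. Put $E=\|\Delta_{\Omega^c}\|_F$.

We may assume that $\eps m\ge16$. To see this, replace every line by $N$ copies. That is, replace $U$, $V$ and $\Delta$ by $U\otimes N^{-1/2}\mathbf1_N$, $V\otimes N^{-1/2}\mathbf1_N$ and $\Delta\otimes N^{-1}\mathbf1_N\mathbf1_N^\top$, and replace each position of $\Omega$ by an $N\times N$ block. The hypotheses then hold with $Nm$ in place of $m$, while $\|\Delta\|_F$ and $E$ are unchanged.

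\medskip\noindent\emph{Step 1: deleting heavy lines.}
Let $\rho=(1-\eps)/2$. Start from $I_0=J_0=\emptyset$, and write $u_t=m-|I_t|$ and $v_t=m-|J_t|$. Consider $\Omega\cap(I_t^c\times J_t^c)$. If it has more than $\rho v_t$ positions in some row, or more than $\rho u_t$ in some column, delete one such line to obtain $(I_{t+1},J_{t+1})$. Otherwise stop, and set $t_*=t$. At all times,
\begin{equation}\label{eq:peel}
\omega(I_t,J_t)\le\rho\,u_tv_t-\frac{\eps m^2}2 .
\end{equation}
This holds at $t=0$ because $|\Omega|\le(1/2-\eps)m^2$. Each deletion lowers the left side by more than it lowers the right side.

It follows that $u_tv_t\ge\eps m^2$. Only one factor changes at each step, so both stay positive. Both are at most $m$, so $u_t,v_t\ge\eps m\ge16$.

At time $t_*$, Lemmas~\ref{lem:light} and~\ref{lem:restore}(1) show that the squared cosine of $\cT(U',V')$ and the remaining pattern is at most $2\rho=1-\eps$. Let $X_*$ be the Frobenius norm of the remaining submatrix of $\Delta$, and $E_*$ the norm of its part outside $\Omega$. Then
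\begin{equation}\label{eq:core}
X_*^2\le E_*^2/\eps .
\end{equation}

\medskip\noindent\emph{Step 2: the order of restoration.}
We maintain sets $(I,J)$ of deleted lines, starting from $(I_{t_*},J_{t_*})$. The quantities $u$, $v$, $X$ and the slacks always refer to the current $(I,J)$. Define the potential
\[
\Psi=\omega(I,J)+\frac{\eps m^2}2 .
\]
We run stages $t=t_*,t_*-1,\dots,0$. During stage $t$ we have $I\supseteq I_t$ and $J\supseteq J_t$. Call the lines in $I\setminus I_t$ and $J\setminus J_t$ \emph{pending}, and let $x$ and $y$ be their respective numbers. Thus $u_t=u+x$ and $v_t=v+y$. As long as some pending line has slack
\begin{equation}\label{eq:rule}
\theta\ge\frac{\Psi}{3uv},
\end{equation}
restore one such line by removing it from $I$ or $J$, and update all quantities. The stage ends when no pending line satisfies \eqref{eq:rule}.

At the end of stage $t$, count the positions of $\Omega$ in the three disjoint rectangles $I^c\times J^c$, $(I\setminus I_t)\times J^c$ and $I^c\times(J\setminus J_t)$. Since \eqref{eq:rule} fails for every pending line,
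\[
\omega(I_t,J_t)\ge\omega(I,J)+(xv+yu)\Big(1-\frac\Psi{3uv}\Big).
\]
In particular,
\begin{equation}\label{eq:stuck}
xv+yu\le3uv\quad\Longrightarrow\quad\omega(I_t,J_t)\ge xv+yu-\frac{\eps m^2}2 .
\end{equation}

We claim that
\begin{equation}\label{eq:majority}
x<u\quad\text{and}\quad y<v\qquad\text{at the end of every stage.}
\end{equation}
At stage $t_*$ we have $x=y=0$. Passing to the next stage adds one pending line, say a row. Restorations can only decrease $x,y$ and increase $u,v$. So at the end of the new stage $t$ we have $y<v$ and $x<u+1\le2u$, and \eqref{eq:stuck} applies. If $x\ge u$, then
\[
xv+yu=\frac{(u+x)(v+y)-(u-x)(v-y)}2\ge\frac{u_tv_t}2 .
\]
Since $\rho<1/2$, inequalities \eqref{eq:stuck} and \eqref{eq:peel} would then contradict each other. This proves \eqref{eq:majority}.

At the end of stage $0$ we have $u=m-x$ and $v=m-y$, so $x,y<m/2$. The function $x(m-y)+y(m-x)$ is strictly increasing in each variable on $[0,m/2)^2$. Put $b=1-a-\eps/4\in(0,1/2)$. If both $x$ and $y$ exceeded $bm$, then \eqref{eq:stuck} would give
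\[
|\Omega|>\Big(2b(1-b)-\frac\eps2\Big)m^2\ge\big(2a(1-a)-\eps\big)m^2 ,
\]
because $2z(1-z)$ is $2$-Lipschitz on $[0,1]$. This contradicts thinness. Hence, at the end of stage $0$,
\begin{equation}\label{eq:few}
\min\{x,y\}\le(1-a-\eps/4)m .
\end{equation}

\medskip\noindent\emph{Step 3: the total loss.}
Suppose that a row $i$ with slack $\theta$ is restored in Step 2. Primes denote values after the restoration. By \eqref{eq:rule} we have $\theta\ge\eps/6$, so Lemma~\ref{lem:restore}(2) gives
\begin{equation}\label{eq:onestep}
X'^2\le\Big(1+\frac2{\theta u}\Big)X^2+\frac{12}\eps E_i^2 .
\end{equation}
Also $u'v'=uv+v$ and $\Psi'=\Psi+(1-\theta)v$. Using \eqref{eq:rule} again,
\[
\frac1{\theta u}=\frac1u+\frac{(1-\theta)v}{\theta uv}\le\frac{u'v'-uv}{uv}+3\,\frac{\Psi'-\Psi}\Psi .
\]
Thus a line with little slack causes a large loss, but it also raises the potential. Both relative increments on the right are at most $2/(\eps m)\le1/8$. Since $z\le\frac98\log(1+z)$ on $[0,1/8]$,
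\[
1+\frac2{\theta u}\le\exp\Big(\frac2{\theta u}\Big)\le\Big(\frac{u'v'\,\Psi'^3}{uv\,\Psi^3}\Big)^{9/4}.
\]
The same bound holds for the factor that arises when a column is restored.

The product of these bounds telescopes. Throughout, $uv\in[\eps m^2,m^2]$ and $\Psi\in[\eps m^2/2,m^2/2]$, so the product is at most $\eps^{-9}$. The entries counted in $E_*$ and in the successive $E_i$ are distinct and lie outside $\Omega$. By \eqref{eq:core} and \eqref{eq:onestep}, at the end of stage $0$,
\[
X^2\le12\,\eps^{-10}E^2 .
\]

\medskip\noindent\emph{Step 4: the remaining lines.}
By \eqref{eq:few} and symmetry, assume that $y\le(1-a-\eps/4)m$. Then $v\ge(a+\eps/4)m$, so each of the $x<u$ deleted rows has slack at least $\eps/4$. Apply Lemma~\ref{lem:restore}(2) to each of them with the same $(I,J)$, and restore them together. This gives
\[
X'^2\le X^2+\frac8\eps(X^2+E^2).
\]
Now $u=m$, so each of the $y<v$ deleted columns has slack at least $1-a\ge\eps/2$. Restoring them together obeys the same inequality. Each of these two operations turns a bound $X^2\le CE^2$ with $C\ge12$ into $X'^2\le(10C/\eps)E^2$. No line remains deleted, and so $\|\Delta\|_F^2\le1200\,\eps^{-12}E^2$.
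\end{proof}

\section{Other Technical Lemmas}\label{app:sos}
This section proves Lemma~\ref{lem:pseudo}. For polynomials $f_1,f_2$, write $f_1\sle f_2$ if $f_2-f_1$ is a sum of squares, squares times inequality constraints, and multiples of equality constraints. We call such a representation a \emph{certificate}. It implies $\pE f_1\le\pE f_2$ whenever the degree of $\pE$ is at least that of its terms. Certificates can be added, and can be multiplied by sums of squares.

Let $P=UU^\top$, a matrix of polynomials, and let $Q=V^\star V^{\star\top}$, where $V^\star$ is the right factor of $L^\star$. Define $\Pi$ by \eqref{eq:Pi}. Modulo the equality constraints, $P^2=P$ and
\begin{equation}\label{eq:mixed}
(I-P)\DL(I-Q)=0 .
\end{equation}
The Pythagorean identity certifies that multiplication by $P$, $I-P$, $Q$ or $I-Q$ does not increase a squared norm.

The next three lemmas concern case (b), with the notation of Section~\ref{sec:alg}. In that case $\alpha<1/2$ and $s\le m^2/4$. Hence $m>2d\ge2$ and $1\le K<2K_0$.

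\subsection{Sampling a pattern}
\begin{lemma}\label{lem:sample}
\begin{enumerate}
\item The union of two admissible patterns is $(K,\eps_0)$-thin.
\item For all $i,j$, conditionally on $(i,j)\in\sB$, the pattern $\Supp(S^\star)\cap\sB$ is admissible with probability at least $3/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, take $a=2\alpha+2\eta$. We have $a\le1$ because $\eps_0\le1-2\alpha$. The union has at most $aK$ positions in each line. Its size divided by $K^2$ is at most
\[
\frac{2s}{m^2}+2\eta\le4\alpha(1-2\alpha)-2\eps_0+2\eta\le2a(1-a)-2\eps_0+6\eta=2a(1-a)-\eps_0 .
\]

Part 2 is immediate if $q=1$, so assume $K\ge K_0$. By \eqref{eq:params}, $K\ge1100/\eta^4$. Condition on $\xi_i=\zeta_j=1$. The other coordinates of each vector remain $4$-wise independent.

Suppose that row $k$ of $S^\star$ has $d_k$ nonzero entries. The number of them in sampled columns other than $j$ has mean at most $qd_k\le\alpha K$. Its fourth central moment is at most $qd_k+3(qd_k)^2\le4Kqd_k$. For the row to exceed its allowance, this number must exceed its mean by more than $\eta K-1\ge\eta K/2$. That has probability at most $64qd_k/(\eta^4K^3)$. Each row other than $i$ is sampled with probability $q$, independently of $\zeta$. So some sampled row exceeds its allowance with probability at most
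\[
\frac{64(qd+q^2s)}{\eta^4K^3}\le\frac{128}{\eta^4K}.
\]
The same bound holds for columns.

The number of sampled support positions outside row $i$ and column $j$ has mean at most $q^2s=(s/m^2)K^2$. Its variance is at most $q^2s+2q^3sd\le3K^3$. So it exceeds its mean by $\eta K^2/2$ with probability at most $12/(\eta^2K)$. When the line allowances hold, row $i$ and column $j$ add at most $2K\le\eta K^2/2$ positions. The total failure probability is at most $268/(\eta^4K)\le1/4$.
\end{proof}

\subsection{A certificate on one block}
Let $D_\xi=\operatorname{diag}(\xi)$ and $D_\zeta=\operatorname{diag}(\zeta)$, and define
\[
M_\xi=D_\xi-q^{-1}D_\xi PD_\xi,\qquad N_\zeta=D_\zeta-q^{-1}D_\zeta QD_\zeta,\qquad Z_\sB=\|M_\xi\DS N_\zeta\|_F^2 .
\]
We use the matrix Positivstellensatz of \citet[Theorem 2]{scherer2006}, in the following form. Let $g_1,\dots,g_k$ be real polynomials in $x$, and suppose that $C-\|x\|^2$ is a nonnegative combination of them for some $C$. Let $F(x)$ be a symmetric polynomial matrix that is positive definite on $\{x:g_1(x),\dots,g_k(x)\ge0\}$. Then
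\[
F=F_0^\top F_0+\sum_{l=1}^kg_l\,F_l^\top F_l
\]
for some polynomial matrices $F_0,\dots,F_k$.

\begin{lemma}\label{lem:block}
If $\Supp(S^\star)\cap\sB$ is admissible, then
\[
Z_\sB\sge\frac{g_0^2}2\,w_\sB\,\|(\DS)_\sB\|_F^2 ,
\]
with a certificate whose degree is bounded in terms of $\eps_0$ alone.
\end{lemma}

\begin{proof}
Let $\Omega$ be a nonempty $(K,\eps_0)$-thin pattern. Let $K_\Omega\in[1,K]$ be the least number $K'\ge1$ for which $\Omega$ is $(K',\eps_0)$-thin. It exists by compactness and depends only on $\Omega$ and $\eps_0$. Let $A$ and $B$ be real positive semidefinite matrices, indexed by the rows and the columns that meet $\Omega$, with diagonal entries at most $1/K_\Omega$. We first show that
\begin{equation}\label{eq:psd}
\|(I-A)H(I-B)\|_F\ge g_0\|H\|_F\qquad\text{for all }H\in\RR^\Omega .
\end{equation}

Obtain $A'$ from $A$ by replacing each eigenvalue above $1$ by $1$. This does not increase the diagonal. For an integer $N\ge K_\Omega$, stack $A'^{1/2}$ on top of $N$ copies of $((I-A')/N)^{1/2}$. The resulting matrix $U'$ has orthonormal columns and squared row norms at most $1/K_\Omega$, and the leading block of $U'U'^\top$ is $A'$. Construct $B'$ and $V'$ likewise, and pad $H$ with zeros.

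By Lemma~\ref{lem:key}, the squared cosine of $\cT(U',V')$ and $\RR^\Omega$ is at most $1-g_0$. So the squared distance from $H$ to $\cT(U',V')$ is at least $g_0\|H\|_F^2$. By \eqref{eq:Pi}, this says that
\[
\langle H,(I-A')H(I-B')\rangle\ge g_0\|H\|_F^2 .
\]
Cauchy--Schwarz gives \eqref{eq:psd} for $A',B'$. Finally, $I-A'$ is $I-A$ times a spectral projection of $A$, and likewise for $B$. This proves \eqref{eq:psd}.

Now regard the entries of the symmetric matrices $A,B$ as variables. Describe the allowed set by three families of inequalities: all principal minors are nonnegative, all diagonal entries are at most $1/K_\Omega$, and all squared entries are at most $1$. The last family is redundant and supplies the ball condition. By \eqref{eq:psd}, the quadratic form
\[
H\mapsto\|(I-A)H(I-B)\|_F^2-\tfrac12g_0^2\|H\|_F^2
\]
on $\RR^\Omega$ is positive definite on this set. The Positivstellensatz gives a certificate for it in the variables $(A,B,H)$. Since $|\Omega|\le2K_0^2$, there are only finitely many such patterns up to relabelling of lines. We fix one certificate for each.

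Substitute for $A$ and $B$ the corresponding principal submatrices of $P/q$ and $Q/q$. The inequalities for $B$ become true numerical inequalities. Those for $A$ follow from \eqref{eq:basic} with certificates of bounded degree. Indeed, the principal minors are sums of squares in $U$ by the Cauchy--Binet formula. Next, $A_{ii}\sle1/K\le1/K_\Omega\le1$. Lastly,
\[
1-A_{ik}^2=(A_{ii}A_{kk}-A_{ik}^2)+A_{ii}(1-A_{kk})+(1-A_{ii})\sge0 .
\]

For an admissible $\Gamma\subseteq\sB$, let $\Omega=\Gamma\cup(\Supp(S^\star)\cap\sB)$. It is $(K,\eps_0)$-thin by Lemma~\ref{lem:sample}. By \eqref{eq:local}, $w_{\sB,\Gamma}(\DS)_{ij}=0$ on $\sB\setminus\Omega$. So, after multiplication by $w_{\sB,\Gamma}=w_{\sB,\Gamma}^2$, we may replace $\DS$ by $H=(\DS)_\Omega$ in $Z_\sB$. Discard the squared entries of $M_\xi HN_\zeta$ whose row or column does not meet $\Omega$, and use the certificate above. We obtain
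\[
w_{\sB,\Gamma}Z_\sB\sge\tfrac12g_0^2\,w_{\sB,\Gamma}\|(\DS)_\sB\|_F^2 .
\]
This is trivial if $\Omega$ is empty. Sum over $\Gamma$ and add $(1-w_\sB)Z_\sB\sge0$.
\end{proof}

\subsection{Averaging over blocks}
\begin{lemma}\label{lem:average}
With a certificate of degree at most $8$,
\[
\EE_\sB Z_\sB\sle q^2\Big(4\|\Delta\|_F^2+\frac{32}{K_0}\|\DS\|_F^2\Big).
\]
\end{lemma}

\begin{proof}
Put $\nu=(1-q)/K$. Then $\nu\le1/K_0$, including when $q=1$. Write $M_\xi=D_\xi(I-P)+D_\xi P(I-D_\xi/q)$. Let $h$ be a vector of polynomials of degree at most one. By $3$-wise independence the cross terms vanish, and
\begin{align*}
\EE_\xi\|D_\xi P(I-D_\xi/q)h\|^2&=\frac{(1-q)^2}q\sum_iP_{ii}^2h_i^2+(1-q)\sum_{i\ne k}P_{ik}^2h_k^2\\
&\sle(1-q)\Big(\frac1{qm^2}+\frac1m\Big)\|h\|^2\sle2q\nu\|h\|^2 .
\end{align*}
Here we used $\sum_iP_{ik}^2=P_{kk}\sle1/m$, the fact that $P_{ii}$ is a sum of squares, and $K\ge1$. It follows that
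\[
\EE_\xi\|M_\xi h\|^2\sle2q\|(I-P)h\|^2+4q\nu\|h\|^2\sle6q\|h\|^2 .
\]
The same holds for $N_\zeta$ and $Q$. Apply these bounds first to the columns of $\DS N_\zeta$ and then to rows:
\begin{align*}
\EE_\sB Z_\sB&\sle2q\,\EE_\zeta\|(I-P)\DS N_\zeta\|_F^2+4q\nu\,\EE_\zeta\|\DS N_\zeta\|_F^2\\
&\sle4q^2\|(I-P)\DS(I-Q)\|_F^2+(8+24)q^2\nu\|\DS\|_F^2 .
\end{align*}
By \eqref{eq:mixed}, $(I-P)\DS(I-Q)=(I-P)\Delta(I-Q)$. The squared norm of this matrix is $\sle\|\Delta\|_F^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pseudo}}
\begin{proof}
\emph{Feasibility.} Take $U$ to be the left factor of $L^\star$ and $z$ the indicator of $\Supp(S^\star)$. In case (b), let $w_{\sB,\Gamma}$ indicate that $\Supp(S^\star)\cap\sB=\Gamma$. Then \eqref{eq:basic} holds, and \eqref{eq:local} holds by Lemma~\ref{lem:sample}(2).

\medskip\noindent\emph{Parts (ii) and (iii).} Write $\cE_L=\pE\|\DL\|_F^2$ and $\cE_S=\pE\|\DS\|_F^2$. Positivity on squares gives the Cauchy--Schwarz inequality for $\pE$. The matrix $\pE P$ has eigenvalues in $[0,1]$ and trace $r$, as does $Q$. By Ky Fan's principle,
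\[
\pE\|\Pi(G)\|_F^2\le\langle\pE P,GG^\top\rangle+\langle Q,G^\top G\rangle\le2\sum_{k\le r}\sigma_k^2(G).
\]
By \eqref{eq:mixed}, $\langle G,\DL\rangle=\langle\Pi(G),\DL\rangle$. Hence
\begin{equation}\label{eq:dualL}
\langle G,\pE\DL\rangle^2\le2\cE_L\sum_{k\le r}\sigma_k^2(G).
\end{equation}
Let $\bar z_{ij}=1$ on $\Supp(S^\star)$ and $\bar z_{ij}=z_{ij}$ elsewhere. Modulo the constraints, $\bar z_{ij}^2=\bar z_{ij}$ and $(\DS)_{ij}=\bar z_{ij}(\DS)_{ij}$. The numbers $\pE\bar z_{ij}$ lie in $[0,1]$ and sum to at most $2s$. Hence
\begin{equation}\label{eq:dualS}
\langle G,\pE\DS\rangle^2\le\cE_S\sum_{i,j}G_{ij}^2\,\pE\bar z_{ij}\le2\cE_S\sum_{k\le s}G_{(k)}^2 .
\end{equation}
Inequalities \eqref{eq:dualL} and \eqref{eq:dualS} give (ii). By duality they also give $\|\pE\DL\|_*^2\le2r\cE_L$ and $\|\pE\DS\|_1^2\le2s\cE_S$, which imply (iii).

\medskip\noindent\emph{Part (i), case (a).} Let $a_i=\sum_j\bar z_{ij}$ and $b_j=\sum_i\bar z_{ij}$. The Cauchy--Schwarz step in Lemma~\ref{lem:light} is certified by Lagrange's identity:
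\[
\Big\|\sum_i\bar z_{ij}(\DS)_{ij}U^\top e_i\Big\|^2\sle\Big(\sum_i\bar z_{ij}^2\Big)\sum_i(\DS)_{ij}^2\|U^\top e_i\|^2\sle\frac{b_j}m\sum_i(\DS)_{ij}^2 .
\]
The same applies to rows. The constraints give $a_i+b_j\sle4d$ and $a_i+b_j\sle2s+1$. So $\|\Pi(\DS)\|_F^2\sle\vartheta\|\DS\|_F^2$, in degree at most $8$. Consequently
\[
|\pE\langle\DL,\DS\rangle|=|\pE\langle\DL,\Pi(\DS)\rangle|\le\sqrt{\vartheta\cE_L\cE_S},
\]
and $\pE\|\Delta\|_F^2\ge(1-\sqrt\vartheta)\cE$.

\medskip\noindent\emph{Part (i), case (b).} Let $\ell(\eps_0)\ge8$ be an even bound on the degree in Lemma~\ref{lem:block}. Let $\chi_\sB\in\{0,1\}$ indicate that $\Supp(S^\star)\cap\sB$ is admissible. We have
\[
\chi_\sB w_\sB=w_\sB-(1-\chi_\sB)+(1-\chi_\sB)(1-w_\sB).
\]
So \eqref{eq:local} and Lemma~\ref{lem:sample}(2) give $\EE_\sB[\chi_\sB w_\sB\mid(i,j)\in\sB]\sge1/2$ for all $i,j$. Each position lies in $\sB$ with probability $q^2$. By Lemmas~\ref{lem:block} and~\ref{lem:average},
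\[
\frac{g_0^2}4\|\DS\|_F^2\sle q^{-2}\,\EE_\sB Z_\sB\sle4\|\Delta\|_F^2+\frac{g_0^2}8\|\DS\|_F^2 .
\]
Thus $\cE_S\le32g_0^{-2}\,\pE\|\Delta\|_F^2$. Since $\cE_L\le2\pE\|\Delta\|_F^2+2\cE_S$, we get $\cE\le98g_0^{-2}\,\pE\|\Delta\|_F^2$. Finally, $g_0^2/98\ge10^{-9}\eps_0^{24}=\tg$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Agarwal et al.(2012)]{agarwal2012}
Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. \emph{Annals of Statistics}, 40.

\bibitem[Barak et al.(2011)]{barak2011}
Barak, B., Hardt, M., Holenstein, T. and Steurer, D. (2011). Subsampling mathematical relaxations and average-case complexity. \emph{SODA}.

\bibitem[Cand\`es et al.(2011)]{candes2011}
Cand\`es, E. J., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? \emph{Journal of the ACM}, 58.

\bibitem[Cand\`es and Recht(2009)]{candes2009}
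Cand\`es, E. J. and Recht, B. (2009). Exact matrix completion via convex optimization. \emph{Foundations of Computational Mathematics}, 9.

\bibitem[Chai and Fan(2024)]{chai2024}
Chai, J. and Fan, J. (2024). Structured matrix learning under arbitrary entrywise dependence and estimation of Markov transition kernel. arXiv:2401.02520.

\bibitem[Chandrasekaran et al.(2011)]{chandra2011}
Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. \emph{SIAM Journal on Optimization}, 21.

\bibitem[Chen et al.(2026)]{chen2026}
Chen, E., Chai, J., Liu, X. and Yan, Y. (2026). Transfer denoising of low-rank plus sparse matrices under ambient and rank growth. arXiv:2601.21873.

\bibitem[Chen et al.(2013)]{chen2013}
Chen, Y., Jalali, A., Sanghavi, S. and Caramanis, C. (2013). Low-rank matrix recovery from errors and erasures. \emph{IEEE Transactions on Information Theory}, 59.

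\bibitem[Dinur et al.(2022)]{dinur2022}
Dinur, I., Hsieh, M.-H., Lin, T.-C. and Vidick, T. (2022). Good quantum LDPC codes with linear time decoders. arXiv:2206.07750.

\bibitem[Hopkins and Li(2018)]{hopkins2018}
Hopkins, S. B. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. \emph{STOC}.

\bibitem[Hsu et al.(2011)]{hsu2011}
Hsu, D., Kakade, S. M. and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. \emph{IEEE Transactions on Information Theory}, 57. arXiv:1011.1518.

\bibitem[Kothari et al.(2018)]{kothari2018}
Kothari, P. K., Steinhardt, J. and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. \emph{STOC}.

\bibitem[Lasserre(2001)]{lasserre2001}
Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. \emph{SIAM Journal on Optimization}, 11.

\bibitem[Leverrier and Z\'emor(2022)]{leverrier2022}
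Leverrier, A. and Z\'emor, G. (2022). Quantum Tanner codes. arXiv:2202.13641.

\bibitem[Netrapalli et al.(2014)]{netrapalli2014}
Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A. and Jain, P. (2014). Non-convex robust PCA. \emph{Advances in Neural Information Processing Systems}, 27.

\bibitem[Paulin(2015)]{paulin2015}
Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electronic Journal of Probability}, 20(79).

\bibitem[Raghavendra et al.(2018)]{rss2018}
Raghavendra, P., Schramm, T. and Steurer, D. (2018). High-dimensional estimation via sum-of-squares proofs. arXiv:1807.11419.

\bibitem[Rockafellar(1976)]{rockafellar1976}
Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. \emph{SIAM Journal on Control and Optimization}, 14.

\bibitem[Scherer and Hol(2006)]{scherer2006}
Scherer, C. W. and Hol, C. W. J. (2006). Matrix sum-of-squares relaxations for robust semi-definite programs. \emph{Mathematical Programming}, 107.

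\bibitem[Zhang and Wang(2020)]{zhang2019}
Zhang, A. and Wang, M. (2020). Spectral state compression of Markov processes. \emph{IEEE Transactions on Information Theory}, 66.

\end{thebibliography}
\end{document}
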